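# Convergence, Consensus and Oscillation of the Weighted-Median Opinion Dynamics in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted-median opinion dynamics, individuals repeatedly adopt an opinion minimizing their weighted distance to the opinions of others. On the real line, this process is known to converge on every directed influence network. We ask which opinion spaces share this property.

For the original update rule, a finite-dimensional normed space has the property if and only if it is isometric to $\ell_1^k$. A proper metric space of negative type has it if and only if it is a median space. In particular, geometric medians in the plane and Kemeny medians of rankings can oscillate forever. Among all proper metric spaces, the known cohesive-set criterion for consensus is valid exactly in the median spaces.

For arbitrary finite metric spaces, we prove that three properties are equivalent when required of all networks: equilibria exist whatever opinions the stubborn individuals hold; the original rule restores equilibrium after a stubborn individual moves to an adjacent opinion; and any positive probability of compromise gives almost-sure convergence. They hold exactly when the space is orientable modular. For rational data, an equilibrium can then be found in polynomial time, while in every other finite space its existence is NP-complete to decide.

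The finite spaces in which the original rule converges from *all* initial conditions lie strictly between the median and the orientable modular spaces. We do not determine this class exactly.

## I. Introduction

### A. Background and motivation

The weighted-median mechanism [1] derives opinion change from one assumption: an individual chooses the opinion that minimizes a weighted sum of distances to the opinions they listen to. Mei, Hendrickx, Chen, Bullo and Dörfler [2] analyzed the resulting dynamics for real-valued opinions. They proved almost-sure finite-time convergence on every directed network, and they characterized the networks that guarantee consensus in terms of cohesive sets.

The mechanism itself needs only a notion of distance, and many opinions are not points on a line. Examples are positions on several issues, rankings of candidates, and logically constrained sets of beliefs. Convergence is not automatic in such spaces, because directed influence admits no obvious potential function.

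The analysis in [2] fixes the opinion space and studies the role of the network. This paper asks the complementary question: which geometric properties of the opinion space make the theory work on every network?

### B. Brief review of previous work

Extensions of the weighted-median model include continuous-time compromise [3], higher-order interactions [4], and mixtures of median and averaging individuals [5]. These works concern scalar opinions.

In general metric spaces, the equilibria correspond to those of the discrete preference games of Chierichetti, Kleinberg and Oren [6]. The closest earlier work is by Lolakapuri et al. [7]. On directed weighted networks, they compute equilibria in polynomial time for tree metrics and products of paths. They also give a six-point metric for which equilibria need not exist, and they ask for which other metrics equilibria can be found efficiently. Ishizuka and Kamiyama [8] treat further cases on undirected networks. For unordered options, Apt, Simon and Wojtczak [9] show that equilibria may fail to exist on directed networks and that their existence is NP-complete.

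The two classes of spaces in our results are known from other problems. In *median spaces*, distance minimization agrees with majority voting [10], [11]. *Orientable modular spaces* arise when $\sum_{i,j}w_{ij}d(x_i,x_j)$ is minimized with some of the $x_i$ fixed. Hirai [12] proved this problem polynomial for these spaces, and Karzanov [13], [14] proved it NP-hard for all other finite metrics. Minimizing this sum does not in general produce an equilibrium of a directed network, and our proofs do not use these complexity results.

### C. Contribution

Firstly, we determine the scope of the original rule in two large families of opinion spaces. It converges on all networks exactly for median spaces among proper spaces of negative type, and exactly for $\ell_1^k$ among finite-dimensional normed spaces (Theorem 8). Among all proper metric spaces, the consensus criterion of [2] characterizes median spaces (Theorem 7).

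Secondly, we classify all finite metric spaces (Theorem 9). Existence of equilibria with stubborn individuals, recovery of the original rule from elementary shocks, and convergence with occasional compromise each hold on all networks exactly when the space is orientable modular. The key step identifies this geometry with the structural balance of a signed graph whose vertices are pairs of opinions (Proposition 5).

Thirdly, we show that the same condition separates polynomial-time computation of equilibria from NP-completeness (Theorem 10). Unless P = NP, this answers the question of [7] in their directed weighted model.

### D. Organization

Section II defines the model. Section III states the lemmas and proves the theorems. Section IV concludes. The appendices contain the remaining proofs.

## II. Basic Definitions and Model Setup

An influence network on $\mathcal V=\{1,\dots,n\}$ is given by a row-stochastic matrix $W=(w_{ij})$. In constructions, we give weights before normalizing the rows. Individual $i$ is *stubborn* if $w_{ii}=1$.

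A nonempty set $\mathcal M\subseteq\mathcal V$ is *cohesive* if each of its members gives it total weight at least $1/2$. It is *maximal cohesive* if, in addition, no other individual gives it weight above $1/2$. The complement of a maximal cohesive set $\mathcal M\ne\mathcal V$ is therefore cohesive.

The opinion space $(X,d)$ is a metric space with at least two points. Throughout, it is *proper*: closed bounded sets are compact. When $X$ is finite, we write $q=|X|$. The *interval* between $a$ and $b$ is
$$I(a,b)=\{z:\ d(a,z)+d(z,b)=d(a,b)\}.$$

**Definition 1 (Weighted median).** A *profile* is a nonzero, finitely supported function $m:X\to[0,\infty)$. Its set of weighted medians, $\mathrm{Med}(m)$, consists of the minimizers of
$$C_m(z)=\sum_y m(y)\,d(z,y).$$

Write $\delta_y$ for a unit weight at $y$. We use two immediate facts:

- (E1) A point carrying at least half of the total weight is a weighted median. If it carries more than half, it is the only one.
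- (E2) If $a\in\mathrm{Med}(m)$ and $\beta>0$, then $\mathrm{Med}(m+\beta\delta_a)=\{a\}$.

In a state $x\in X^n$, individual $i$ sees the profile $m_i(x)=\sum_jw_{ij}\delta_{x_j}$. The *targets* of $i$ are the points of $\mathrm{Med}(m_i(x))$ nearest to $x_i$. The state is an *equilibrium* if $x_i\in\mathrm{Med}(m_i(x))$ for every $i$.

**Definition 2 (Weighted-median dynamics).** At each step, a uniformly random individual $i$ selects a target $u$. The selection is uniform if $X$ is finite and arbitrary otherwise.

1. Under the *original rule*, $i$ adopts $u$.
2. Under the *$\varepsilon$-compromise rule*, defined for finite $X$ and $0<\varepsilon\le1$, individual $i$ adopts $u$ with probability $1-\varepsilon$. Otherwise $i$ adopts a uniformly random point of $I(x_i,u)$.

A rule *always converges* in $X$ if it almost surely reaches an equilibrium in finite time, for every network and every initial state.

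The absorbing states of both rules are the equilibria. For $X=\mathbb R$, the original rule is the model of [2]. We use the following result from that paper and call it the *scalar theorem*: the original rule always converges in $\mathbb R$, and the limit is a consensus if $\mathcal V$ is the only maximal cohesive set.

**Definition 3 (Modular, median and orientable spaces).** A *junction* of $a,b,c$ is a point of $I(a,b)\cap I(b,c)\cap I(c,a)$. The space is *modular* if every triple has a junction, and *median* if every triple has exactly one.

In a finite space, distinct points $a,b$ form an *edge* if $I(a,b)=\{a,b\}$. A finite modular space is *orientable* if its edges can be directed so that, in every 4-cycle $a,a',b',b$, we have $a\to a'$ exactly when $b\to b'$.

Junctions are usually called medians; we use a different word to avoid confusion. In a finite space, any two points $a,b$ are joined by a *geodesic*, that is, a path of edges of total length $d(a,b)$.

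**Remark 1.** If the non-stubborn individuals have zero self-weights, the equilibria with given stubborn opinions are the pure Nash equilibria of the directed model in [7]. The stubborn individuals represent the preferred strategies of that model.

## III. Dynamical Behavior in General Opinion Spaces

### A. Important concepts and lemmas

We begin with configurations that obstruct convergence or consensus. Lemmas 1 and 2 are proved in Appendix A.

**Lemma 1 (Obstructions).**

1. If $X$ is not modular, there are distinct points $a,b,c$ and $\alpha_0\in(0,2)$ with the following property. Each of the three points is a weighted median of the profile giving weight $\alpha_0$ to it and weight 1 to each of the other two.
2. If $X$ is modular but not median, it contains a scaled copy of $K_{2,3}$. That is, there are sets $\{u,v\}$ and $\{a,b,c\}$ and a number $s>0$ such that distances within each set are $2s$ and distances between the sets are $s$.

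For an ordered pair $p=(a,a')$, let $\bar p=(a',a)$.

**Definition 4 (Parallel pairs and Möbius bands).** Write $(a,a')\parallel(b,b')$ if $a',b\in I(a,b')$ and $a,b'\in I(a',b)$. A *Möbius band* is a sequence $p_0\parallel p_1\parallel\dots\parallel p_L=\bar p_0$ of pairs of distinct points.

If $(a,a')\parallel(b,b')$, then also $(a,b)\parallel(a',b')$. Adding the defining equalities gives $d(a,a')=d(b,b')$ and $d(a,b)=d(a',b')$.

**Lemma 2 (Möbius bands cause oscillation).** If $X$ contains a Möbius band, there are a network and an initial state from which the original rule almost surely has no limit.

For the rest of this subsection, $X$ is finite. Define
$$\Delta\big((y,y'),(z,z')\big)=d(y,z')+d(y',z)-d(y,z)-d(y',z').$$
This quantity is positive when a neighbor's move from $y$ to $y'$ favors $z'$ relative to $z$. It is symmetric in the two pairs and changes sign when one pair is reversed. It is also additive:
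$$\Delta((y,y''),p)=\Delta((y,y'),p)+\Delta((y',y''),p).$$

**Definition 5 (Exposed pairs and balance).** A pair $(z,z')$ of distinct opinions is *exposed* if $\mathrm{Med}(m)=\{z,z'\}$ for some profile $m$. The space is *balanced* if there is a set $\mathcal O$ of exposed pairs, containing exactly one of $p,\bar p$ for each exposed $p$, such that
$$\Delta(p,p')\ge0\qquad\text{for all }p,p'\in\mathcal O.$$
In that case, write $a\preceq b$ if a possibly empty walk along pairs of $\mathcal O$ leads from $a$ to $b$. States are compared coordinatewise.

Every edge is exposed, since $\mathrm{Med}(\delta_a+\delta_b)=I(a,b)$. Reversing all pairs of $\mathcal O$ preserves the defining inequality. The definition is Harary's structural balance [15] for the signs of $\Delta$. Pairs of labels isolated by cost functions also play a central role in valued constraint satisfaction [16].

The next two lemmas are proved in Appendix B.

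**Lemma 3 (Generic paths of profiles).** Let $m^0,m^1$ be profiles. For almost every $\eta\in(0,\infty)^X$, the profile $(1-t)m^0+tm^1+\eta$ has a unique weighted median for all $t\in[0,1]$, except at fewer than $q$ *breakpoints* in $(0,1)$. At each breakpoint, the median changes from some $z$ to some $z'$, where $(z,z')$ is exposed and
$$C_{m^1}(z)-C_{m^0}(z)>C_{m^1}(z')-C_{m^0}(z').$$

**Lemma 4 (Monotonicity).** Let $X$ be balanced. Let $m=\sum_jw_j\delta_{y_j}$ and $m'=\sum_jw_j\delta_{y'_j}$ be profiles with $w_j\ge0$ and $y_j\preceq y_j'$ for all $j$.

1. If $a\preceq b\preceq c$, then $b\in I(a,c)$. In particular, $\preceq$ is a partial order.
2. If $\mathrm{Med}(m)=\{z\}$ and $\mathrm{Med}(m')=\{z'\}$, then $z\preceq z'$.
3. If $z\in\mathrm{Med}(m)$ and $z'$ is a point of $\mathrm{Med}(m')$ nearest to $z$, then $z\preceq z'$.

The following proposition is the geometric core of the paper. It is proved in Appendix C.

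**Proposition 5 (Geometry of balance).** A finite metric space is balanced if and only if it is orientable modular. Moreover, every orientation of the edges as in Definition 3 extends to a set $\mathcal O$ as in Definition 5.

In the absence of balance, individuals can implement negation. The proof of the next lemma is in Appendix D.

**Lemma 6 (Logic gates).** Suppose $X$ is not balanced, and place one stubborn individual at each opinion. There are two opinions, read as *false* and *true*, such that each of COPY, NOT, AND and OR is implemented by an acyclic subnetwork as follows.

1. Its members listen only to each other, to its inputs, and to the stubborn individuals.
2. Whenever all its members hold weighted medians, its output individual holds *false* or *true*.
3. If the inputs hold truth values, exactly one such state of the subnetwork exists, and its output is the value of the gate.

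The weights can be chosen rational if $d$ is rational.

### B. Convergence, consensus and oscillation under the original rule

**Theorem 7 (Median spaces and the consensus criterion).** Consider the original rule in a proper metric space $X$.

1. If $X$ is median, the rule always converges. It almost surely reaches consensus from every initial state if and only if $\mathcal V$ is the only maximal cohesive set.
2. If $X$ is not modular, there are a network of six individuals and an initial state from which the dynamics almost surely have no limit.
3. If $X$ is not median, some network of at most five individuals has a non-consensus equilibrium although $\mathcal V$ is its only maximal cohesive set.

*Proof.* For statement 1), we use two standard facts [17]. Every finite subset of a median space lies in a finite subset closed under junctions. Every finite median space embeds isometrically in a cube $\{0,1\}^k$ with a positively weighted Hamming distance. In the cube, the junction of three points is their coordinatewise majority.

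Let $Y$ be a finite junction-closed set containing the current opinions, embedded in this way. Fix $i$. Define $u\in\{0,1\}^k$ by weighted majority in each coordinate, with ties resolved in favor of $x_i$. Within the cube, $u$ is the unique weighted median nearest to $x_i$.

We show that $u\in Y$, following the classical majority argument [10]. Call a set of individuals *winning* if $i$ gives it weight above $1/2$, or if it has weight exactly $1/2$ and contains $i$. Any two winning sets intersect. The individuals agreeing with $u$ in a given coordinate form a winning set, so any two coordinates of $u$ are matched by some current opinion.

Suppose every set of $r\ge2$ coordinates can be matched. Given $r+1$ coordinates, take three points, each matching all but a different one of them. Their junction matches all $r+1$. Thus $u$ is obtained from the current opinions by taking junctions, and $u\in Y$.

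The same construction in any larger finite junction-closed set again gives a point of $Y$, which must be $u$. Such a set can contain any prescribed point of $X$. Hence $u$ is the unique target in $X$.

The dynamics therefore stay in $Y^n$, and each coordinate follows the scalar dynamics. The scalar theorem gives convergence, and it gives consensus when $\mathcal V$ is the only maximal cohesive set. Conversely, let $\mathcal M\neq\mathcal V$ be maximal cohesive. Giving one opinion to $\mathcal M$ and another to its complement yields an equilibrium by (E1).

For statement 2), take $a,b,c,\alpha_0$ from Lemma 1 and fix $\alpha\in(\alpha_0,2)$. We use a metric version of the directed triangle in [9]. Place stubborn individuals at $a,b,c$ and add three individuals:

| Individual | Profile seen | Unique weighted median |
|---|---|---|
| $A$ | $\alpha\delta_a+\delta_b+\delta_{x_B}$ | $b$ if $x_B=b$; $a$ if $x_B=c$ |
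| $B$ | $\alpha\delta_b+\delta_c+\delta_{x_C}$ | $c$ if $x_C=c$; $b$ if $x_C=a$ |
| $C$ | $\alpha\delta_c+\delta_a+\delta_{x_A}$ | $a$ if $x_A=a$; $c$ if $x_A=b$ |

The last column follows from (E1) and (E2). The eight states with $x_A\in\{a,b\}$, $x_B\in\{b,c\}$ and $x_C\in\{c,a\}$ form an invariant set. An equilibrium in this set would satisfy
$$x_A=a\Rightarrow x_C=a\Rightarrow x_B=b\Rightarrow x_A=b,$$
$$x_A=b\Rightarrow x_C=c\Rightarrow x_B=c\Rightarrow x_A=a.$$
There is thus no equilibrium among the eight states, and the state almost surely changes infinitely often.

For statement 3), it suffices to find a non-consensus equilibrium of a network in which any two cohesive sets intersect.

If $X$ is not modular, place three individuals at the points $a,b,c$ above. Each has self-weight $\alpha_0$ and gives weight 1 to each of the others. This state is an equilibrium. Every cohesive set has at least two members, so any two intersect.

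If $X$ is modular, place five individuals at the points of a scaled $K_{2,3}$. Each gives equal weights to the individuals on the other side. Each of $a,b,c$ lies in $I(u,v)$, and each of $u,v$ is a junction of $a,b,c$. Hence the state is an equilibrium. Every cohesive set contains an individual at $u$ or $v$, and therefore at least two of the other three. Again, any two cohesive sets intersect. ∎

**Remark 2 (Robustness).** In the eight states above, each individual's median $u$ satisfies $C_{m_i(x)}(z)-C_{m_i(x)}(u)\ge\kappa\,d(z,u)$ for all $z$, with a fixed $\kappa>0$. Changing each row of $W$ by less than $\kappa$ in the $\ell_1$ norm leaves these medians unchanged. Oscillation therefore also occurs on networks in which all weights are positive.

A space is of *negative type* if $\sum_{a,b}\beta_a\beta_b\,d(a,b)\le0$ for every finitely supported $\beta$ with $\sum_a\beta_a=0$. Examples are spheres and all subsets of Euclidean spaces, $\ell_1^k$ and Hamming cubes.

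**Theorem 8 (Where the original rule converges).**

1. In a proper space of negative type, the original rule always converges if and only if the space is median.
2. In a real normed space of finite dimension $k$, the original rule always converges if and only if the space is isometric to $\ell_1^k$.

*Proof.* Sufficiency follows from Theorem 7, since $\ell_1^k$ is median. For necessity, Theorem 7 allows us to assume that $X$ is modular.

On a scaled $K_{2,3}$, take $\beta=3$ at $u,v$ and $\beta=-2$ at $a,b,c$. The quadratic form equals $12s>0$. By Lemma 1, a modular space of negative type is therefore median. This proves statement 1).

For statement 2), we first show that any three pairwise intersecting closed balls have a common point. Let their centers be $a,b,c$ and their radii $r_a,r_b,r_c$. Suppose a junction of the centers lies outside one of the balls, say the first. Move it straight towards $a$ until its distance from $a$ is $r_a$. Its distance from $b$ is then at most $d(a,b)-r_a\le r_b$, and likewise for $c$.

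Hansen and Lima [18] proved that every finite-dimensional real normed space with this intersection property is obtained from copies of $\mathbb R$ by forming $\ell_1$-sums and $\ell_\infty$-sums. Since $\ell_\infty^2$ is isometric to $\ell_1^2$, the $\ell_\infty$-sum of $\ell_1^r$ and $\ell_1^s$ is either $\ell_1^2$ or contains $\ell_\infty^3$. By induction, $X$ is isometric to $\ell_1^k$ or contains $\ell_\infty^3$.

In $\ell_\infty^3$, consider
$$o=(0,0,0),\quad a=(2,0,0),\quad b=(0,2,0),$$
$$u=(1,1,1),\quad v=(1,1,-1),\quad w=(1,-1,1).$$
Then
$$(o,u)\parallel(v,b)\parallel(a,u)\parallel(w,o)\parallel(a,v)\parallel(u,o),$$
because consecutive pairs form quadrilaterals with sides 1 and diagonals 2. Lemma 2 excludes this case. ∎

**Remark 3 (Examples).**

- *Euclidean opinions.* An equilateral triangle satisfies Lemma 1 with $\alpha_0=\sqrt3$. Geometric medians thus oscillate with weights $(9,5,5)/19$.
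- *Constrained beliefs.* For $X\subseteq\{0,1\}^k$ with the Hamming distance, the rule always converges exactly when $X$ is closed under the coordinatewise majority of three points.
- *Rankings.* With the Kendall distance on rankings of at least three candidates, a Condorcet cycle has no junction. Kemeny medians can therefore oscillate.
- *Concave costs.* The line with cost $|z-y|^\gamma$ is not modular for $0<\gamma<1$. The scalar theorem thus fails for every exponent in this range.

### C. A dichotomy for all finite opinion spaces

An *elementary shock* replaces the opinion of one stubborn individual by an opinion joined to it by an edge.

**Theorem 9 (Equilibria and convergence).** For a finite metric space $X$, the following statements are equivalent.

1. $X$ is orientable modular.
2. On every network, every assignment of opinions to the stubborn individuals extends to an equilibrium.
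3. On every network, after any elementary shock to any equilibrium, the original rule almost surely reaches an equilibrium.
4. For every $\varepsilon\in(0,1]$, the $\varepsilon$-compromise rule always converges.

When they hold, recovery in statement 3) takes at most $n(q-1)$ opinion changes. When they fail, the rule in statement 4) fails to always converge for every $\varepsilon$.

*Proof.* **2) ⇒ 1).** If statement 1) fails, $X$ is not balanced, by Proposition 5. Connect the output of the NOT gate from Lemma 6 to its own input. This network has no equilibrium with the prescribed stubborn opinions.

**1) ⇒ 3).** By Proposition 5, $X$ is balanced. Edges are exposed, so after reversing $\mathcal O$ if necessary, the shock moves the state upwards in $\preceq$.

We maintain the following invariant at the current state $x$: each non-stubborn $i$ holds a weighted median of $m_i(y)$ for some state $y\preceq x$, which may depend on $i$. Immediately after the shock, the old equilibrium serves as $y$.

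By Lemma 4.3, every target of $i$ is then $\succeq x_i$. An update therefore moves the state upwards. It also preserves the invariant, since the updating individual now holds a weighted median of $m_i(x)$.

Each individual changes opinion at most $q-1$ times. Almost surely everyone is selected infinitely often, so the final state is an equilibrium.

**3) ⇒ 2).** Start from a consensus, which is an equilibrium. Move the stubborn individuals to their prescribed opinions one edge at a time, restoring equilibrium after each shock.

**4) ⇒ 2).** Stubborn individuals never move. This implication needs only one value of $\varepsilon$, which also gives the last assertion of the theorem.

**1) ⇒ 4).** Monotone iteration in the style of Topkis [19] needs a state in which all pending moves point the same way. An arbitrary initial state need not have this form. We therefore deform the identity map into the target map through small comparable steps.

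*The target map.* Choose a small $\eta\in(0,\infty)^X$ such that $C_\eta$ is injective and Lemma 3 applies to $(m^0,m^1)=(\delta_a,\delta_b)$ for all $a,b$. Let $T_i(x)$ be the target of $i$ with the least value of $C_\eta$.

For sufficiently small $\lambda>0$ and all $i$ and $x$, the point $T_i(x)$ is the unique weighted median of
$$m_i(x)+\lambda\delta_{x_i}+\lambda^2\eta .$$
By Lemma 4.2, $T_i$ is monotone.

*The deformation.* Away from breakpoints, let $g_t(a,b)$ be the unique weighted median of $(1-t)\delta_a+t\delta_b+\eta$. Without $\eta$, the median set is $\{a\}$, $I(a,b)$ or $\{b\}$, according as $t$ is below, equal to or above $1/2$. By compactness of $[0,1]$, taking $\eta$ small enough gives
$$g_0(a,b)=a,\qquad g_1(a,b)=b,\qquad g_t(a,b)\in I(a,b).$$
Each $g_t$ is monotone, again by Lemma 4.2.

Over all $a,b$ there are fewer than $q^3$ breakpoints. Choose $0=t_0<\dots<t_K=1$, with $K\le q^3$, avoiding the breakpoints and with at most one breakpoint between consecutive values. Then $g_{t_k}(a,b)$ and $g_{t_{k+1}}(a,b)$ are equal or form an exposed pair. In either case they are comparable.

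Give each individual a level $\tau_i\in\{t_0,\dots,t_K\}$, and set
$$F_i(x)=g_{\tau_i}\big(x_i,T_i(x)\big).$$
The map $F$ is monotone. When all levels are 0, every state is a fixed point of $F$.

*The update sequence.* Suppose $x=F(x)$, and raise one level by one step. For the new map, $F(x)$ differs from $x$ in at most one coordinate, and the two values there are comparable. Thus $x\preceq F(x)$ or $x\succeq F(x)$.

In the first case, choose any $j$ with $x_j\ne F_j(x)$ and replace $x_j$ by $F_j(x)$. The new state $x'$ satisfies
$$x\preceq x'\preceq F(x)\preceq F(x').$$
Repeating this reaches a fixed point of the new map within $n(q-1)$ updates. The second case is symmetric.

After $nK$ raises, all levels equal 1. Then $x_i=T_i(x)$ for all $i$, so $x$ is an equilibrium.

Every update used moves an individual $j$ to a point of $I(x_j,T_j(x))$. Under the $\varepsilon$-compromise rule, it has probability at least $\varepsilon/(nq^2)$. Hence, from every state, an equilibrium is reached within $n^2q^4$ steps with probability bounded away from zero. Almost-sure finite-time convergence follows. ∎

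### D. Further analysis: complexity and the role of compromise

**Theorem 10 (Complexity dichotomy).** Let $X$ be a finite metric space with rational distances. The input is a rational influence matrix together with the opinions of its stubborn individuals.

1. If $X$ is orientable modular, an equilibrium with these stubborn opinions can be computed in time polynomial in the sizes of the input and of $(X,d)$.
2. For every other fixed $X$, deciding whether such an equilibrium exists is NP-complete. This holds even if all non-stubborn individuals have zero self-weights.

*Proof.* For statement 1), follow the proof of 3) ⇒ 2) in Theorem 9. There are at most $n(q-1)$ shocks, each followed by at most $n(q-1)$ opinion changes. Each change is found by evaluating the $q$ costs of every individual.

For statement 2), membership in NP is immediate. We reduce from Boolean satisfiability, using Proposition 5 and Lemma 6.

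Represent each variable by two COPY gates feeding each other. In equilibrium they hold a common truth value, and both values are possible. Evaluate the formula with an acyclic circuit of gates, with output $\varphi$. Finally, add a feedback loop imposing
$$o=\varphi\ \text{OR}\ (\text{NOT }o).$$
This equation has a solution exactly when $\varphi$ is true. The network thus has an equilibrium with the prescribed stubborn opinions exactly when the formula is satisfiable. The construction takes polynomial time, and only stubborn individuals have self-weights. ∎

The last result shows that Theorem 8.1 needs a restriction on the space, and that statement 4) of Theorem 9 needs $\varepsilon>0$. It is proved in Appendix E.

**Proposition 11 (Two separating examples).**

1. The original rule always converges in $K_{2,3}$, which is not median.
2. It does not always converge in the orientable modular space of subspaces of $\mathbb F_2^3$, with $d(U,U')=\dim(U+U')-\dim(U\cap U')$.

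## IV. Conclusion

Two geometric conditions govern the weighted-median dynamics beyond the line. Median spaces are exactly the proper metric spaces in which both the convergence theorem and the consensus criterion of [2] hold. Orientable modular spaces are exactly the finite spaces in which equilibria survive arbitrary stubborn opinions and occasional compromise always leads to one.

One case remains open. We have not characterized convergence of the original rule from all initial states in general modular spaces containing a scaled $K_{2,3}$. Proposition 11 shows that both behaviors occur among them.

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.1.* Let $a_0,b_0,c_0$ have no junction, and let $P$ be the sum of their three mutual distances. For every $z$,
$$2\,[d(z,a_0)+d(z,b_0)+d(z,c_0)]>P.$$
By properness the bracket attains its minimum. The inequality therefore remains true with some $\alpha_0\in(0,2)$ in place of 2.

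Choose $(a,b,c)$ minimizing
$$\alpha_0[d(a,a_0)+d(b,b_0)+d(c,c_0)]+d(a,b)+d(b,c)+d(c,a).$$
The minimum is at most $P$, so $a,b,c$ are not all equal. For every $z$, minimality gives
$$d(a,b)+d(a,c)\le\alpha_0[d(z,a_0)-d(a,a_0)]+d(z,b)+d(z,c).$$
The bracket is at most $d(z,a)$. Hence $a\in\mathrm{Med}(\alpha_0\delta_a+\delta_b+\delta_c)$, and the same argument applies to $b$ and $c$. If $b=c\ne a$, this contradicts (E1). By symmetry, the three points are distinct.

*Lemma 1.2.* Let $u\ne v$ be junctions of $a_0,b_0,c_0$, and put $s=d(u,v)/2$. The distances from a junction to its triple are determined by the triple. Thus $u$ and $v$ are equidistant from each of $a_0,b_0,c_0$.

Let $a$ be a junction of $a_0,u,v$, and define $b,c$ similarly. Each of $a,b,c$ is at distance $s$ from both $u$ and $v$. Moreover,
$$d(a_0,b_0)=d(a_0,u)+d(u,b_0)=d(a_0,a)+2s+d(b,b_0).$$
This forces $d(a,b)\ge2s$, and the path through $u$ gives equality. The other two pairs are treated in the same way.

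*Lemma 2.* Write $p_l=(z_l,z_l')$. For $l=1,\dots,L$, let individual $l$ give equal weights to stubborn individuals at $z_l$ and $z_l'$ and to individual $l-1$. Here individual 0 means individual $L$.

We have $z_l\in I(z_{l-1},z_l')$ and $z_l'\in I(z_{l-1}',z_l)$. By (E2), the unique median of individual $l$ is $z_l$ when its predecessor holds $z_{l-1}$, and $z_l'$ when its predecessor holds $z_{l-1}'$.

The finite set of states with $x_l\in\{z_l,z_l'\}$ for all $l$ is therefore invariant. It contains no equilibrium, because $p_L=\bar p_0$. ∎

## Appendix B. Proofs of Lemmas 3 and 4

*Lemma 3.* The vectors $d(z,\cdot)\in\mathbb R^X$ are distinct. No three of them are collinear: the middle one would vanish at a coordinate where the other two are positive.

Equality of two costs therefore defines a hyperplane of weight vectors, and equality of three defines a subspace of codimension two. For almost every $\eta$, the endpoints of the path avoid all these hyperplanes, and the whole path avoids all these subspaces.

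The $q$ costs are then affine functions of $t$, distinct at both endpoints, with no three meeting at a point. Their lower envelope has fewer than $q$ breakpoints. At each breakpoint exactly two are minimal, and the one with smaller slope takes over.

*Lemma 4.* By additivity,
$$y\preceq y',\quad p\in\mathcal O\quad\Longrightarrow\quad\Delta((y,y'),p)\ge0.\tag{1}$$
For $a\preceq z$ and $(z,z')\in\mathcal O$, this reads $d(a,z')\ge d(a,z)+d(z,z')$. By induction, the length of every walk in $\mathcal O$ equals the distance between its endpoints. This proves statement 1).

For statement 2), apply Lemma 3 to $m,m'$, with $\eta$ small enough to preserve the two unique medians. Each exposed pair $p$ traversed by the median satisfies
$$\sum_jw_j\,\Delta((y_j,y_j'),p)>0.$$
By (1), $\bar p\notin\mathcal O$, so $p\in\mathcal O$. Hence $z\preceq z'$.

For statement 3), add $\lambda\delta_z+\lambda^2\delta_{z'}$ to both profiles. For small $\lambda>0$, their unique medians become $z$ and $z'$ respectively. Now apply statement 2). ∎

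## Appendix C. Proof of Proposition 5

We use the following property of finite modular spaces.

**(M1)** If $aa'$ is an edge, then $d(y,a)-d(y,a')=\pm d(a,a')$ for every $y$.

Indeed, a junction of $a,a',y$ must be $a$ or $a'$. It follows that every path of two distinct edges is a geodesic.

### Balanced spaces are orientable modular

Suppose $X$ is balanced but not modular. Choose a triple $a,b,c$ without a junction, minimizing first $d(a,b)$ and then $d(a,c)+d(b,c)$.

If $a'\in I(a,b)\cap I(a,c)$, every junction of $a',b,c$ is a junction of $a,b,c$. The same holds at the other two corners. Minimality therefore gives
$$I(a,b)\cap I(a,c)=\{a\},\quad I(b,a)\cap I(b,c)=\{b\},\quad I(c,a)\cap I(c,b)=\{c\}.\tag{2}$$

We claim that $(a,b)$ is exposed. Let $z\in I(a,b)\setminus\{a,b\}$. By minimality, the triple $a,z,c$ has a junction, which is $a$ by (2). Hence $d(z,c)>d(a,c)$. Similarly, $d(z,c)>d(b,c)$.

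Consider the profile $\delta_c+\beta\delta_a+\beta'\delta_b$, with $\beta-\beta'$ fixed so that $a$ and $b$ have equal costs. For large $\beta,\beta'$, no point outside $I(a,b)$ is a weighted median. On $I(a,b)$, the function $\beta d(z,a)+\beta'd(z,b)$ is affine in $d(a,z)$ and attains its minimum at an endpoint. Every interior point thus costs strictly more than $a$ and $b$. This proves the claim, and we may assume $a\preceq b$.

By (2), $c$ is the unique weighted median of $\delta_a+\delta_b+2\delta_c$. Since $X$ is finite, this remains true when 2 is replaced by some $\alpha\in(0,2)$. The profiles
$$2\delta_a+\alpha\delta_c,\qquad\delta_a+\delta_b+\alpha\delta_c,\qquad2\delta_b+\alpha\delta_c$$
have the unique medians $a$, $c$ and $b$ respectively. Lemma 4 gives $a\preceq c\preceq b$, and hence $c\in I(a,b)$. Then $c$ is a junction, a contradiction.

So $X$ is modular. In a 4-cycle $a,a',b',b$, property (M1) gives
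$$\Delta((a,a'),(b,b'))=2d(a,a')>0.$$
The restriction of $\mathcal O$ to the edges therefore satisfies Definition 3.

### Orientable modular spaces are balanced

Fix an orientation of the edges as in Definition 3. Steps 1 and 2 recover familiar facts about modular spaces; compare [12], [17]. The averaging in Step 3 is modeled on Hirai's fractional join [12].

**Step 1: $\Delta(p,p')\ge0$ for directed edges $p,p'$.** Suppose $(a,a')\parallel(b,b')$.

**(M2)** If $aa'$ is an edge, so is $bb'$.

For $v\in I(b,b')$, we have $d(a,v)=d(a,b)+d(b,v)$ and $d(a',v)=d(a',b')+d(b',v)$. By (M1), $|d(b,v)-d(b',v)|=d(b,b')$. Hence $v\in\{b,b'\}$.

**(M3)** For each $u\in I(a,b)$, there is $u'$ with $(a,a')\parallel(u,u')\parallel(b,b')$.

Put $\ell=d(a,a')$, $s=d(a,u)$ and $t=d(u,b)$. Then
$$d(u,a')=\ell+s,\qquad d(u,b')=\ell+t,\qquad d(a',b')=s+t.$$
A junction $u'$ of $u,a',b'$ is at distances $\ell,s,t$ from these points. Since $u'\in I(a',b')$, we also have $d(a,u')=\ell+s$ and $d(b,u')=\ell+t$. These equalities give (M3).

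Now suppose $aa'$ is an edge, and apply (M3) successively along a geodesic from $a$ to $b$. By (M2), applied to both pairs of opposite sides, this produces a ladder of 4-cycles. Parallel edges are therefore directed alike.

Finally, let $(a,a')$ and $(b,b')$ be ordered edges with $\Delta>0$. We can write $\Delta$ in two ways:
$$[d(a,b')-d(a',b')]+[d(a',b)-d(a,b)],$$
$$[d(a,b')-d(a,b)]+[d(a',b)-d(a',b')].$$
By (M1), both brackets in the first line equal $d(a,a')$, and both in the second equal $d(b,b')$. The edges are thus parallel. If directed edges had $\Delta(p,p')<0$, we would obtain $p\parallel\bar p'$, which is impossible.

**Step 2: a height function.** The *signed length* of a path is the total length of its forward edges minus that of its backward edges. Fix a base point $o$. We show by induction on $d(o,u)$ that all geodesics from $o$ to $u$ have the same signed length $h(u)$.

It suffices to compare geodesics ending in different edges $vu$ and $v'u$. Let $w$ be a junction of $o,v,v'$. Then $v,v'\in I(w,u)$ and $w,u\in I(v,v')$, so $(w,v)\parallel(v',u)$. By Step 1, the paths $w,v,u$ and $w,v',u$ consist of edges and have equal signed lengths. The induction hypothesis at $v$ and $v'$ completes the comparison.

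By (M1), every edge is the last edge of a geodesic from $o$. Hence $h(a')-h(a)=d(a,a')$ on every directed edge $a\to a'$, and $h$ is 1-Lipschitz. Moreover,
$$(a,a')\parallel(b,b')\quad\Longrightarrow\quad h(b)-h(a)=h(b')-h(a').\tag{3}$$
Indeed, (M3) reduces this to the case where $ab$ is an edge. Then $a'b'$ is an edge with the same length and direction.

**Step 3: every exposed pair $(z,z')$ satisfies $|h(z')-h(z)|=d(z,z')$.** Normalize $h(z)=0$, and write $H=h(z')$ and $R=d(z,z')$.

Set $u_0=z$. While $u_{j-1}\ne z'$, choose $u_j\in I(u_{j-1},z')\setminus\{u_{j-1}\}$ to maximize the slope
$$\sigma_j=\frac{h(u_j)-h(u_{j-1})}{\ell_j},\qquad\ell_j=d(u_{j-1},u_j).$$
The process ends at some $u_k=z'$, with $\sum_j\ell_j=R$ and $\sum_j\sigma_j\ell_j=H$. Since $u_{j+1}$ was a candidate at step $j$,
$$1\ge\sigma_1\ge\dots\ge\sigma_k\ge-1.$$

We claim that for each $y\in I(u_0,z')$ there are numbers $s_j\in[0,\ell_j]$ with
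$$h(y)-h(u_0)\le\sum_j\sigma_js_j,\tag{4}$$
$$d(u_j,y)\le\sum_{l\le j}(\ell_l-s_l)+\sum_{l>j}s_l\qquad(0\le j\le k).\tag{5}$$
We use induction on the length of the chain. The case $k=0$ is trivial.

Let $y_1$ be a junction of $u_0,u_1,y$, and let $y'$ be a junction of $z',u_1,y$. Both lie in $I(u_1,y)$. Each of the sequences
$$u_0,y_1,u_1,y',z'\qquad\text{and}\qquad u_0,y_1,y,y',z'$$
lies in order along a geodesic. Hence $(y_1,u_1)\parallel(y,y')$. With $s_1=d(u_0,y_1)$, this and (3) give
$$d(y,y')=\ell_1-s_1,\qquad d(u_0,y)=s_1+d(u_1,y'),$$
$$h(y)-h(y_1)=h(y')-h(u_1).$$
The choice of $u_1$ gives $h(y_1)-h(u_0)\le\sigma_1s_1$. Apply the induction hypothesis to $y'\in I(u_1,z')$ and the chain $u_1,\dots,u_k$. This yields (4), and (5) for $j=0$. For $j\ge1$, use $d(u_j,y)\le d(y,y')+d(u_j,y')$.

Because the slopes are nonincreasing, there is a random index $J\in\{0,\dots,k\}$ with $\Pr(J\ge j)=(1+\sigma_j)/2$ for $j\ge1$. Put $U=u_J$. For $y\in I(z,z')$, inequalities (4) and (5) give
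$$\mathbb E\,d(U,y)\le\sum_j\Big[\tfrac{1+\sigma_j}2(\ell_j-s_j)+\tfrac{1-\sigma_j}2s_j\Big]\le\frac{R+H}2-h(y).$$
The same construction with $-h$ gives a random point $U'$ with $\mathbb E\,d(U',y)\le(R-H)/2+h(y)$. Adding,
$$\mathbb E\,d(U,y)+\mathbb E\,d(U',y)\le d(z,y)+d(z',y).\tag{6}$$

Inequality (6) extends to every $y\in X$. Let $y^*$ be a junction of $z,z',y$. Replacing $y^*$ by $y$ increases the left side by at most $2d(y,y^*)$, and the right side by exactly that amount.

Now sum (6) against a profile with median set $\{z,z'\}$. It follows that $U,U'\in\{z,z'\}$ almost surely. For $0<j<k$, we have $\Pr(J=j)=(\sigma_j-\sigma_{j+1})/2$, so all slopes equal $H/R$.

By the choice of $u_1$, every $v\in I(z,z')$ satisfies $h(v)\le(H/R)\,d(z,v)$. The argument for $U'$ gives the reverse inequality. Taking $v\in I(z,z')$ adjacent to $z$ yields $|H|=R$.

**Step 4: conclusion.** Let $\mathcal O$ direct each exposed pair towards increasing $h$. This extends the orientation of the edges. By Step 3, a geodesic from the first to the second point of a pair in $\mathcal O$ uses only forward edges. Additivity and Step 1 give $\Delta(p,p')\ge0$ for all $p,p'\in\mathcal O$. ∎

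## Appendix D. Proof of Lemma 6

Join two ordered exposed pairs when $\Delta>0$. Reversal of pairs is an automorphism of this graph. Suppose no component contains a pair together with its reverse. Choose one component from each two mutually reversed components, and let $\mathcal O$ be their union. If $p,p'\in\mathcal O$ had $\Delta(p,p')<0$, then $\bar p'$ would be adjacent to $p$ and would also lie in $\mathcal O$. So $\mathcal O$ would satisfy Definition 5.

Since $X$ is not balanced, there are therefore exposed pairs
$$p_0,p_1,\dots,p_L=\bar p_0,\qquad\Delta(p_{l-1},p_l)>0.$$
Read the two points of $p_0$ as *false* and *true*, in this order.

Let $p=(z,z')$ be exposed by a profile $m$, and put $f(y)=d(z,y)-d(z',y)$. Consider an individual who gives weight 1 to each of one or two inputs $y_r$. Let its weights on the stubborn individuals be
$$Mm+\beta\delta_z+\beta'\delta_{z'}.$$
Given $\theta\in\mathbb R$, choose $\beta,\beta'\ge0$ with $(\beta-\beta')d(z,z')=\theta$. For large $M$, all weighted medians lie in $\{z,z'\}$, whatever the inputs. The cost of $z$ minus the cost of $z'$ is
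$$\sum_r f(y_r)-\theta.$$

If $\Delta((y,y'),p)=f(y')-f(y)>0$, take one input and $f(y)<\theta<f(y')$. The unique median is then $z$ for input $y$, and $z'$ for input $y'$. A chain of such individuals for $p_1,\dots,p_L$ implements NOT.

For $p=p_0$, the function $f$ equals $-D$ at *false* and $D$ at *true*, where $D=d(z,z')$. One input with $\theta=0$ gives COPY. Two inputs give AND with $\theta=D$, and OR with $\theta=-D$.

If $d$ is rational, the conditions on $m$ form a feasible system of rational linear equations and inequalities. All weights can then be chosen rational. ∎

## Appendix E. Proof of Proposition 11

For statement 1), name the two sides of $K_{2,3}$ as $\{u,v\}$ and $\{a,b,c\}$. The space is modular, and directing its edges from $u$ and towards $v$ satisfies Definition 3. By Proposition 5, $u\prec a,b,c\prec v$. Give these three levels the heights $0,1,2$.

Use the monotone target map $T$ from the proof of Theorem 9. For the perturbed profile $m$ defining $T_i(x)$, a comparison of costs shows that $T_i(x)=a$ exactly when
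$$m(a)-m(b)-m(c)>|m(u)-m(v)|.\tag{7}$$
The conditions for $b$ and $c$ are analogous.

Among the states reachable by $T$-updates, choose one of least total height. Call an update *sideways* if it moves within $\{a,b,c\}$. Perform sideways updates into $a$ as long as possible, then into $b$, and then into $c$. Each phase is finite.

After the first phase, the left side of (7) never increases and the right side stays constant. Condition (7) fails for everyone at $b$ or $c$ at the end of that phase, and for anyone who later leaves $a$. No sideways update into $a$ can therefore reappear. The same argument applies to $b$ after the second phase.

At the end, no sideways update is available. No downward update is available either, since the total height is still minimal. Thus $x\preceq T(x)$, and monotone iteration reaches an equilibrium. All these updates have positive probability under the original rule, and the state space is finite. The rule therefore always converges.

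For statement 2), the space is the covering graph of a modular lattice. It is therefore modular, and inclusion orients it [12]. For any basis $a,b,e$ of $\mathbb F_2^3$,
$$(\langle a\rangle,\langle b\rangle)\parallel(\langle a,e\rangle,\langle b,e\rangle)\parallel(\langle a+e\rangle,\langle b\rangle),$$
since each quadrilateral has sides $2,1,2,1$ and diagonals 3. Two steps can thus replace either vector of an independent pair by any vector outside their span. For a basis $e_1,e_2,e_3$, the replacements
$$(e_1,e_2)\to(e_3,e_2)\to(e_3,e_1)\to(e_2,e_1)$$
give a Möbius band, and Lemma 2 applies. ∎
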